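# The V-fold jackknife for the highly adaptive lasso: non-Gaussian limits and confidence intervals without undersmoothing in univariate regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The $V$-fold jackknife has been proposed for confidence intervals around curves estimated by the highly adaptive lasso (HAL). Its justification assumes that HAL is asymptotically linear at a point, which has not been verified for the data-adaptive estimator. We settle this question for least-squares HAL of any order $k\ge1$ in one regressor, with free knots if $k\ge2$, under local smoothness and sub-Gaussian errors.

We derive the joint limit law of the fit and its leave-fold-out refits. For rate-optimal penalties, and undersmoothing penalties down to order $1/n$, the limit is not Gaussian, so the assumption is false. The jackknife nevertheless yields valid intervals once it is recalibrated. At points where the $(k+1)$th derivative of the regression function is nonzero, a single finite critical value gives asymptotic coverage for every deterministic penalty between $1/n$ and $(\log n)^{-2k-3}$. This value depends only on $k$, $V$ and the confidence level. No undersmoothing or bias correction is needed. If the penalty is selected by any rule from a polynomial-size grid in this range, coverage holds at all such points outside a set of vanishing Lebesgue measure.

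## 1. Introduction

Pointwise inference for a curve usually rests on two steps. The estimator is approximated by an average of independent terms, and it is undersmoothed until its bias is negligible. Both steps are well understood for kernel and series estimators. They are harder to justify when the estimator chooses its own basis functions, as HAL does (Benkeser and van der Laan, 2016).

Li, Ertefaie and van der Laan (2026) showed that the Studentized $V$-fold jackknife statistic has a $t_{V-1}$ limit under *generalized asymptotic linearity*. This is a linear expansion whose influence function may change with $n$ and satisfies a Lindeberg condition. Their principal example is the dose-response curve estimated by first-order HAL, for which they leave verification of the expansion open. Their simulations raise a second question. For smooth curves the jackknife covers well even at the cross-validated penalty, where the bias of a linear smoother would be comparable to its standard error.

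We study both questions for HAL in one regressor under squared-error loss. Knots are free, which for $k=1$ includes the usual estimator with knots at the observations. We assume local smoothness and sub-Gaussian errors (Assumption 1) and penalties between the orders $1/n$ and $(\log n)^{-2k-3}$. Where the $(k+1)$th derivative vanishes, the penalty must not exceed the rate-optimal order (Assumption 2).

Our contributions are fourfold.

1. We obtain the local limit law of HAL and its refits. After rescaling, all possible limits lie in one compact one-parameter family, and each is stationary with mean zero (Theorem 1).
2. For penalties of at most the rate-optimal order, the limit is not even sub-Gaussian. Generalized asymptotic linearity therefore fails for every choice of influence function (Theorem 2).
3. The Studentized jackknife statistic is tight over the whole family. One critical value is thus valid for undersmoothed, optimally smoothed and oversmoothed fits (Theorem 3).
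4. The guarantee extends to cross-validated penalties, outside a set of evaluation points of vanishing measure (Theorem 4). It also extends to confounded dose-response curves estimated from doubly robust pseudo-outcomes (Corollary 1).

| | Under generalized asymptotic linearity | Univariate HAL |
|---|---|---|
| Limit of the estimator | Gaussian | Solution of a random obstacle problem |
| Bias | Assumed negligible | Limit has mean zero |
| Limit of the jackknife statistic | $t_{V-1}$ | $T_\theta$, with $\theta$ in a compact set |
| Critical value | $t_{V-1,1-\alpha/2}$ | $c^*_{k,V,\alpha}$ |

Section 2 reviews earlier work. Sections 3 and 4 define the estimator and the interval. Section 5 gives the main results, Section 6 their extensions, and Section 7 their limitations. Proofs are in Appendix A.

## 2. Related Work

The $t_{V-1}$ limit of the grouped jackknife goes back to Brillinger (1964). To apply it to HAL, Li et al. (2026) appeal to van der Laan (2023). That paper derives pointwise normality by comparing HAL with maximum likelihood in an oracle working model, under conditions on the score equations HAL solves. Theorem 2 shows that in our setting HAL has no normal limit under any deterministic centering and scaling. It does not address random normalizations, or different estimators such as the targeted sieve estimator of Rodriguez et al. (2026). Non-normal lasso limits in fixed dimension are due to Knight and Fu (2000).

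In one dimension HAL is essentially the locally adaptive regression spline of Mammen and van de Geer (1997), a close relative of trend filtering (Tibshirani, 2014). Mammen and van de Geer obtain global rates and discuss pointwise limits at the lowest orders through the connection with shape-restricted regression. The piecewise-constant case is the taut string (Davies and Kovac, 2001). We know of no earlier pointwise limit theorem covering general $k$ and this range of penalties.

One endpoint of our family has the form of the invelope process of Groeneboom, Jongbloed and Wellner (2001) and its higher-order analogue in Balabdaoui and Wellner (2007). Those authors localize their estimators by bounding gaps between knots. We use an energy estimate iterated across scales, a technique from elliptic regularity theory (Giaquinta, 1983).

Deng, Han and Zhang (2021) and Deng, Han and Sen (2023) obtain universal non-Gaussian pivots for monotone and convex regression by normalizing with the length of a fitted piece. Our aim is similar, but we normalize by the jackknife and must also handle a penalty. The information bound in Theorem 4 follows the approach of Russo and Zou (2016). The pseudo-outcome in Section 6.2 is that of Kennedy et al. (2017).

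## 3. Notation

Let $(A_i,Y_i)$, $i\le n$, be i.i.d., with $A_i\in[0,1]$ and empirical measure $P_n$. Write $\Psi(a)=E(Y\mid A=a)$ and $\varepsilon=Y-\Psi(A)$. Fix $k\ge1$ and put $r=k+1$. Consider the functions

$$
g(a)=\sum_{j=0}^k c_j\frac{a^j}{j!}+\int\frac{(a-u)_+^k}{k!}\,\nu(du),
$$

where $\nu$ is a finite signed measure on $[0,1]$. The HAL estimator $\hat\Psi$ is any measurably chosen minimizer of

$$
\tfrac12P_n\{Y-g(A)\}^2+\lambda\Big\{|\nu|([0,1])+\sum_{j=0}^k\omega_j|c_j|\Big\}. \tag{1}
$$

The fixed weights $\omega_j\ge0$ allow the polynomial part to be penalized or left free.

When $k=1$, a knot between neighboring points of $\{0,A_1,\dots,A_n\}$ can be split between them without changing the fitted values or increasing the penalty. The usual finite lasso with these knots therefore minimizes (1).

**Assumption 1 (Local regularity).** We have $EY^2<\infty$. On an open interval $\mathcal A\subset(0,1)$:

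- $A$ has a continuous positive density $p$;
- $\Psi$ has $r$ continuous derivatives;
- $\sigma^2(a)=E(\varepsilon^2\mid A=a)$ is continuous and positive;
- $E(e^{x\varepsilon}\mid A=a)\le e^{K_0x^2}$ for all real $x$ and some constant $K_0$.

Fix $a_0\in\mathcal A$. Let $\lambda_n^*=n^{-(2k+2)/(2k+3)}$, the order of penalty that gives the optimal global rate (Mammen and van de Geer, 1997).

**Assumption 2 (Penalty).** The deterministic sequence $\lambda=\lambda_n$ satisfies

$$
c_0n^{-1}\le\lambda_n\le C_0(\log n)^{-2k-3} \tag{2}
$$

for positive constants $c_0,C_0$. If $\Psi^{(r)}(a_0)=0$, then also $\lambda_n=O(\lambda_n^*)$.

Two lengths govern the fit near $a_0$. One is set by the penalty and the other by the curve. With $p$ and $\sigma$ evaluated at $a_0$, define

$$
h_n'=\Big(\frac{n\lambda_n^2}{\sigma^2p}\Big)^{1/(2k+1)},\qquad
h_n''=\Big(\frac{\sigma^2}{np\,\Psi^{(r)}(a_0)^2}\Big)^{1/(2k+3)}\in(0,\infty].
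$$

Then put

$$
h_n=\min(h_n',h_n''),\quad s_n=\frac{\sigma}{\sqrt{nph_n}},\quad
\tau_n=\Big(\frac{h_n'}{h_n}\Big)^{k+1/2},\quad
\beta_n=\Big(\frac{h_n}{h_n''}\Big)^{k+3/2}.
$$

The pair $\theta_n=(\tau_n,\beta_n)$ lies in the compact set

$$
\Theta=\big(\{1\}\times[0,1]\big)\cup\big([1,\infty]\times\{1\}\big).
$$

The endpoint $(1,0)$ corresponds to undersmoothing and $(\infty,1)$ to oversmoothing.

## 4. V-fold Jackknife

Fix $V\ge2$ and suppose that $V$ divides $n$. The standard error below is that of Li et al. (2026). Only the critical value changes.

**Algorithm 1 (Jackknife confidence interval for HAL).**

1. Compute $\hat\Psi$ from (1).
2. Split the sample into $V$ equal folds, independently of the data.
3. For each $v$, compute $\hat\Psi_{-v}$ from (1), using the empirical measure of the other folds and the same $\lambda$.
4. With $\bar\Psi=V^{-1}\sum_v\hat\Psi_{-v}$, set
$$
\widehat{SE}(a)^2=\frac{V-1}{V}\sum_{v=1}^V\{\hat\Psi_{-v}(a)-\bar\Psi(a)\}^2.
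$$
5. Return $CI_n(a)=\hat\Psi(a)\pm c^*_{k,V,\alpha}\,\widehat{SE}(a)$, with $c^*_{k,V,\alpha}$ defined in (7).

## 5. Properties of V-fold Jackknife for HAL

### 5.1 The local limit

Let $B$ be a continuous function on $\mathbb R$ and let $\theta=(\tau,\beta)\in\Theta$. We seek continuous functions $e,Z$ and a locally finite signed measure $\nu$ such that

$$
D^re=\nu-\beta,\qquad (-1)^rD^rZ=e-DB, \tag{3}
$$

$$
0\le Z\le2\tau,\qquad Z=0\text{ on }\operatorname{supp}\nu^+,\qquad Z=2\tau\text{ on }\operatorname{supp}\nu^-. \tag{4}
$$

Here $D$ is the distributional derivative. For $\tau=\infty$, the last condition means $\nu^-=0$. These are the optimality conditions for fitting HAL on the whole line to the curve $\beta t^r/r!$ observed in noise $DB$. The function $e$ is the estimation error.

Call a solution *tempered*, with constant $N$, if

$$
\int_{-L}^L(|e|+Z)\,dt+|\nu|((-L,L))\le NL^{3/2}\qquad\text{for all }L\ge1. \tag{5}
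$$

Define

$$
K(B)=1+\sup_{|u-t|\le1}\frac{|B(u)-B(t)|}{(1+|t|)^{1/8}}.
$$

For Brownian motion, $K(B)$ has moments of all orders.

**Proposition 1.** If $K(B)<\infty$, then (3)–(4) has a tempered solution with $N=CK(B)^7$, where $C$ depends only on $k$. All tempered solutions have the same error function, denoted $e=\mathcal E_\theta(B)$. It is measurable in $B$ and, for locally uniform convergence, continuous in $\theta$.

Let $B_1,\dots,B_V$ be independent two-sided standard Brownian motions, and put

$$
G_0=\frac1{\sqrt V}\sum_{u=1}^VB_u,\qquad G_v=\frac{\sqrt V}{V-1}\sum_{u\ne v}B_u\quad(1\le v\le V).
$$

Write $\hat\Psi_{-0}=\hat\Psi$. Let $\varsigma=-1$ if $\Psi^{(r)}(a_0)<0$, and $\varsigma=1$ otherwise.

**Theorem 1 (Limit law).** Suppose Assumptions 1 and 2 hold and $a_n\to a_0$. Along any subsequence on which $\theta_n\to\theta$,

$$
\Big(\varsigma\,\frac{(\hat\Psi_{-v}-\Psi)(a_n+h_nt)}{s_n}\Big)_{v=0}^V
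\Longrightarrow\big(\mathcal E_\theta(G_v)(t)\big)_{v=0}^V
$$

as processes in $t$, for locally uniform convergence. The limit is stationary, has moments of all orders, and has mean zero.

The absence of bias has a simple explanation. By (3), the error equals the noise plus the $r$th derivative of a function of limited growth. Such a derivative averages to zero over long intervals, and stationarity transfers this to each point.

### 5.2 Failure of asymptotic linearity

**Theorem 2 (Non-Gaussian limit).** Let $B$ be standard Brownian motion and let $\theta\in\Theta$ have $\tau<\infty$. There is $c>0$, depending only on $k$, such that

$$
\log E\exp\{x\,\mathcal E_\theta(B)(0)\}\ge c\,\tau^{-1/k}|x|^{2+1/k}\qquad(x\in\mathbb R). \tag{6}
$$

Consequently, suppose Assumptions 1 and 2 hold with $\lambda_n=O(\lambda_n^*)$. Then there are no deterministic sequences $m_n$ and $d_n>0$ for which $\{\hat\Psi(a_0)-m_n\}/d_n\Rightarrow\mathcal N(0,1)$. In particular, Assumption 1 of Li et al. (2026) fails for every sequence of influence functions.

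### 5.3 Fixed-$V$ inference

Put $\xi_v=\mathcal E_\theta(G_v)(0)$ and $\bar\xi=V^{-1}\sum_{v=1}^V\xi_v$. Define

$$
S_\theta^2=\frac{V-1}{V}\sum_{v=1}^V(\xi_v-\bar\xi)^2,\qquad T_\theta=\frac{\xi_0}{S_\theta}.
$$

For $0<\alpha<1$, let

$$
q_\theta=\inf\{c:P(|T_\theta|\le c)\ge1-\alpha\},\qquad c^*_{k,V,\alpha}=\sup_{\theta\in\Theta}q_\theta. \tag{7}
$$

**Theorem 3 (A universal critical value).** For every $\theta\in\Theta$, $S_\theta>0$ almost surely and $T_\theta$ has no atoms. Moreover, $c^*_{k,V,\alpha}<\infty$. Under Assumptions 1 and 2, the following hold.

(a) The interval of Algorithm 1 satisfies
$$
\liminf_{n\to\infty}P\{\Psi(a_0)\in CI_n(a_0)\}\ge1-\alpha.
$$
No smaller constant has this property for all models and penalties satisfying the assumptions.

(b) Its length is of exact order $s_n$ in probability. This order is $n^{-(k+1)/(2k+3)}$ whenever $\liminf\lambda_n/\lambda_n^*>0$.

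(c) If $\lambda_n=o(\lambda_n^*)$, then replacing $c^*_{k,V,\alpha}$ by $q_{(1,0)}$ gives coverage tending to exactly $1-\alpha$.

Proofs of all results in this section are in Appendix A.2.

**Remark 1.** For a linear smoother, the ratio of bias to standard error grows without bound under oversmoothing, so no finite critical value could satisfy (a). For HAL, the local bandwidth stops growing at $h_n''$. Beyond that point, a larger penalty increasingly acts as the shape constraint that $\hat\Psi^{(k)}$ be monotone near $a_0$. The true curve satisfies this constraint when $\Psi^{(r)}(a_0)\ne0$.

## 6. Extension to Data-Adaptive Penalties and Confounding

### 6.1 Cross-validated penalties

A single tuning parameter cannot carry much information about the noise in many disjoint neighborhoods. This gives a result that needs no analysis of the selection rule.

**Theorem 4 (Arbitrary selection of the penalty).** Suppose Assumption 1 holds. Let $\Lambda_n$ be a deterministic finite subset of the range (2), with $\log|\Lambda_n|=O(\log n)$. Let $\hat\lambda\in\Lambda_n$ be any function of the data and independent randomization. Use $\hat\lambda$ in all $V+1$ fits of Algorithm 1. Then, for every $\eta>0$,

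$$
\operatorname{Leb}\Big\{a\in\mathcal A:\ \Psi^{(r)}(a)\ne0,\ \ P\{\Psi(a)\in CI_n(a)\}<1-\alpha-\eta\Big\}\longrightarrow0.
$$

This covers cross-validation over $\Lambda_n$. The selector need not converge or have the optimal order.

### 6.2 Application: dose-response curves

Now observe $(W,A,Y)$, where $W$ is a confounder. Let $Q(a,w)=E(Y\mid A=a,W=w)$ and take the target to be $\Psi(a)=EQ(a,W)$. Assume $p(a\mid w)>0$ and put $\pi(a,w)=p(a)/p(a\mid w)$. Define

$$
Y^*=\pi(A,W)\{Y-Q(A,W)\}+\Psi(A),\qquad
\hat Y=\hat\pi(A,W)\{Y-\hat Q(A,W)\}+\hat m(A).
$$

Then $E(Y^*\mid A)=\Psi(A)$. The estimates $\hat\pi,\hat Q,\hat m$ come from an independent sample, on which we condition.

**Corollary 1.**

(a) Suppose $(A,Y^*)$ satisfies Assumption 1 and $\hat Y-Y^*$ is bounded uniformly in $n$. Suppose also that, uniformly in $a\in\mathcal A$, we have $E\{(\hat Y-Y^*)^2\mid A=a\}\to0$ and

$$
\int\Big(\frac{\hat\pi}{\pi}-1\Big)(Q-\hat Q)(a,w)\,dP_W(w)+\hat m(a)-\int\hat Q(a,w)\,dP_W(w)
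=o\big(n^{-(k+1)/(2k+3)}\big). \tag{8}
$$

Then Theorems 1–4, with their conditions on the penalty, hold for the HAL regression of $\hat Y$ on $A$.

(b) Suppose $W$ takes finitely many values and Assumption 1 holds near $a_0$ within each stratum. Let $\hat Q$ be the HAL fit on the full sample with the basis of Section 3 multiplied by stratum indicators. If $c_0/n\le\lambda_n=O(\lambda_n^*)$, then the plug-in estimator $n^{-1}\sum_i\hat Q(a_0,W_i)$ is not asymptotically normal under any deterministic centering and scaling.

Proofs for this section are in Appendix A.3.

## 7. Discussion

In the setting studied here, HAL has no linear approximation of the kind used to justify the jackknife. The jackknife remains useful because the estimation error and the differences between refits share the same scale throughout the permitted range of penalties.

### 7.1 Computing the critical value

The constant $c^*_{k,V,\alpha}$ needs to be tabulated only once. By Theorem 1, the law of $|T_\theta|$ can be simulated by running Algorithm 1 on large samples from $Y=A^{k+1}+\mathcal N(0,1)$, with $A$ uniform. Varying the penalty traces out $\Theta$.

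The law of $T_\theta$ is continuous in $\theta$, so $q_\theta$ is lower semicontinuous. Its maxima over increasing grids with dense union therefore converge to $c^*_{k,V,\alpha}$. We have not carried out this computation, and we do not determine whether $c^*_{k,V,\alpha}$ is above or below $t_{V-1,1-\alpha/2}$.

### 7.2 Scope and limitations

The results concern squared-error loss and a spline in one variable. They do not cover logistic loss or tensor-product HAL with a continuous confounder. For $k\ge2$ the knots are free. The penalty is held fixed across refits.

Coverage is asymptotic for each fixed distribution. It is not claimed to be uniform over a smoothness class or simultaneous in $a$. For a selected penalty, Theorem 4 does not guarantee coverage at any one prespecified point.

## Appendix A. Proofs

### A.1 Two deterministic lemmas

In this subsection, $C$ depends only on $k$. We repeatedly use the following fact. If $u^{(k)}$ has oscillation at most $S$ on an interval $I$ of length $\ell$, then

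$$
\sup_I|u^{(j)}|\le C\Big(\ell^{-j-1}\int_I|u|+\ell^{k-j}S\Big),\qquad 0\le j\le k. \tag{9}
$$

To see this, subtract a Taylor polynomial of degree $k$. The $j$th derivative of the remainder is at most $\ell^{k-j}S$, and all norms on polynomials of degree at most $k$ are equivalent.

**Lemma 1 (Comparison).** Let $(e_1,Z_1,\nu_1)$ and $(e_2,Z_2,\nu_2)$ solve (3)–(4) on $(-L,L)$ with the same $B$ and $\theta$. Then

$$
\int_{-L/2}^{L/2}(e_1-e_2)^2\le CL^{-2r-1}\Big(\int_{-L}^L|Z_1-Z_2|\Big)^2.
$$

*Proof.* Put $u=Z_1-Z_2$. Then $(-1)^ru^{(r)}=e_1-e_2$, so $u\in C^r$. By (4), the measure $u\,(\nu_1-\nu_2)$ is nonpositive. Since $\nu_1-\nu_2=D^r(e_1-e_2)$, every smooth compactly supported $\zeta\ge0$ satisfies

$$
\int(\zeta u)^{(r)}u^{(r)}\le0. \tag{10}
$$

This property is preserved by dilation, so take $L=1$. Let $0\le\chi\le1$ be smooth, supported in $(-1,1)$, and equal to one on $[-1/2,1/2]$. Put $\gamma_j=\|\chi^{j+1}u^{(j)}\|_2$.

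Taking $\zeta=\chi^{2r+2}$ in (10) gives $\gamma_r\le C\sum_{j<r}\gamma_j$. Integration by parts gives

$$
\gamma_j^2\le\gamma_{j-1}(\gamma_{j+1}+C\gamma_j),\qquad 1\le j<r.
$$

By induction, $\gamma_j\le\eta\gamma_{j+1}+C_\eta\gamma_0$ for every $\eta>0$ and $j<r$. These bounds imply $\gamma_j\le C\gamma_0$ for all $j\le r$. Finally,

$$
\gamma_0^2\le\|u\|_1\sup|\chi^2u|\le C\|u\|_1(\gamma_0+\gamma_1)\le C\|u\|_1\gamma_0.
$$

Thus $\gamma_r\le C\|u\|_1$. Rescaling proves the lemma. ∎

A *finite system* on $(-R,R)$, with $R$ an integer, consists of continuous functions $e,Z$, a finite positive measure $\mu$, finite signed measures $M,\nu$, a bounded function $b$, and a number $1\le\tau<\infty$. They must satisfy (4) and

$$
D^re=\nu-b,\qquad(-1)^rD^rZ=e\mu-M. \tag{11}
$$

Penalized least squares produces such systems. Suppose $g$ minimizes $\frac12\int(y-g)^2d\mu+\tau\|\nu\|_{TV}$, plus any penalty on the polynomial coefficients. Put

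$$
U(u)=\int\frac{(t-u)_+^k}{k!}\,(y-g)(t)\,\mu(dt).
$$

Adding a small point mass to $\nu$ shows that $|U|\le\tau$. Multiplying $\nu$ by a constant near one shows that $\int U\,d\nu=\tau\|\nu\|_{TV}$. Since $U$ is continuous, $Z=\tau-U$ satisfies (4). If $y=f+z$ on $(-R,R)$, then (11) holds there with $e=g-f$, $M=z\mu$ and $b=f^{(r)}$.

**Lemma 2 (Localization).** Consider a sequence of finite systems, with the index $n$ suppressed. Suppose there are numbers $\delta=\delta_n>0$ and a fixed $K\ge1$ such that:

- **(H1)** Every half-open subinterval of length $\delta$ has $\mu$-mass in $[\delta/2,2\delta]$.
- **(H2)** $|M(I)|\le K(1+|t|)^{1/8}$ for every subinterval $I\ni t$ of length at most one.
- **(H3)** $|b|\le2$, and $b\ge1/2$ unless $\tau=1$.
- **(H4)** $\delta^r\{\tau+\int e^2d\mu+\|\nu\|_{TV}+R\}\to0$ and $\tau^{1/(2r)}\log(1/\delta)/R\to0$.

Suppose also that $\mu$ converges vaguely to Lebesgue measure and $\tau_n\to\tau_\infty$. Suppose that $b\to\beta$ and a primitive of $M$ converges to a continuous $B$, both locally uniformly, where $(\tau_\infty,\beta)\in\Theta$.

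Then, along a subsequence, $(e,Z)$ converges locally uniformly to a tempered solution of (3)–(4) for $B$ and $(\tau_\infty,\beta)$, with $N=CK^7$.

*Proof.* **Step 1: unit intervals.** Partition $(-R,R)$ into unit cells $J$. Put

$$
X_J=\int_J|e|\,d\mu,\qquad T_J=|\nu|(J)+2,\qquad m_J=1+\sup_{I\subset J}|M(I)|,
$$

where the supremum is over intervals. We have $X_J^2\le C\int_Je^2d\mu$, and $e^{(k)}$ has oscillation at most $T_J$ on $J$. We claim that

$$
\int_J|e|\,dt\le C(X_J+\delta^rT_J). \tag{12}
$$

Split $J$ into intervals $I$ of length between $3r\delta$ and $6r\delta$. By (H1), each contains $r$ points, at least $\delta$ apart, where $|e|\le2\delta^{-1}\int_I|e|\,d\mu$. On $I$, the function $e$ is within $C\delta^k|D^re|(I)$ of a polynomial of degree $k$. Lagrange interpolation at the $r$ points bounds that polynomial. Integrating and summing gives (12).

Applying (9) on intervals of length comparable to $x\in(0,1]$ also gives

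$$
\sup_J|e|+\int_J|e'|\le C\Big(xT_J+x^{-1}\int_J|e|\Big). \tag{13}
$$

**Step 2: an energy inequality.** Let $w_L(t)=e^{-|t|/L}$. With integrals over $(-R,R)$, define

$$
H_L=\int w_LZ\,dt,\qquad F_L=H_L+\int w_Le^2d\mu+\int w_L\,d|\nu|.
$$

Put $L_0=R/\{2r\log(1/\delta)\}$, which tends to infinity by (H4). We show that there are constants $\eta\in(0,1/2)$ and $C_1$, depending only on $k$, such that for large $n$,

$$
F_L\le C_1\big(L^{-2r-1}H_{2L}^2+K^4L^{3/2}\big),\qquad 1/\eta\le L\le L_0. \tag{14}
$$

Let $\zeta(t)=\chi(t)/\cosh(t/L)$. Here $\chi$ is a smooth cutoff, compactly supported in $(-R,R)$, that equals one except on the two end cells and has derivatives up to order $r$ bounded by $C$.

Integrate $\zeta Z$ against the first equation in (11), and integrate by parts $r$ times. This is justified by mollification, since $e$ and $\zeta Z$ are continuous and their $r$th derivatives are measures. Using (4), we obtain

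$$
\int\zeta e^2d\mu+2\tau\int\zeta\,d\nu^-+\int\zeta Zb\,dt
=\int\zeta e\,dM-(-1)^r\sum_{i=1}^r\binom ri\int e\,\zeta^{(i)}Z^{(r-i)}dt. \tag{15}
$$

The first equation in (11) also gives

$$
\int\zeta\,d|\nu|=2\int\zeta\,d\nu^-+\int\zeta b\,dt+(-1)^r\int\zeta^{(r)}e\,dt. \tag{16}
$$

By (H2), (H4), (9) and (12), the quantities $m_J$, $T_J$, $\sup_J|e^{(j)}|$ and $\sup_J|Z^{(j)}|$, for $j\le k$, are at most $C\delta^{-r}$. The end cells therefore contribute at most $C\delta^{-2r}e^{-R/L}\le C$ to $F_L$ and to each integral in (15) and (16).

On the other cells, $\zeta\ge w_L$ and $|\zeta^{(i)}|\le CL^{-i}w_L$. Write $w_J=\sup_Jw_L$. We will use

$$
\sum_Jw_J(X_J^2+T_J)\le C(F_L+L),\qquad \sum_Jw_Jm_J^4\le CK^4L^{3/2}. \tag{17}
$$

*The left side of (15).* By (H3), $Zb\ge Z/2-5$. By (12), (17) and $L^{-r}\le\eta$, the last term of (16) is at most $C\eta F_L+CL$ in absolute value. Since $\tau\ge1$, the left side of (15) is at least

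$$
(1/2-C\eta)F_L-CL.
$$

*The noise term.* Integration by parts gives

$$
\Big|\int_J\zeta e\,dM\Big|\le Cw_Jm_J\Big(\sup_J|e|+\int_J|e'|\Big).
$$

Apply (13) with $x=\eta/m_J$, and then (12). For large $n$ we have $\delta^rm_J^2\le\eta^2$ in every cell. The last display is then at most

$$
Cw_J(\eta T_J+\eta X_J^2+\eta^{-3}m_J^4).
$$

By (17), the noise term is at most $C\eta F_L+C_\eta K^4L^{3/2}$.

*The terms with derivatives of $\zeta$.* Put $\ell=\lceil\eta L\rceil\le2\eta L$. Group the cells into consecutive blocks $I$ of length between $\ell$ and $2\ell$. By (11), the oscillation of $Z^{(k)}$ on $I$ is at most $S_I=\sum_{J\subset I}(X_J+m_J)$. Hence (9) gives

$$
\Gamma_I:=\sum_{i=1}^rL^{-i}\sup_I|Z^{(r-i)}|\le C\eta\Big(\ell^{-r-1}\int_IZ+\ell^{-1}S_I\Big).
$$

By $Z\le2\tau$, (H2) and (H4), we have $\delta^r\Gamma_I\le\eta$ for large $n$, uniformly in $I$ and $L$. Thus (12) and the Cauchy–Schwarz inequality give

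$$
\Gamma_I\int_I|e|\le C\eta\sum_{J\subset I}(X_J^2+m_J^2+T_J)+C\ell^{-2r-1}\Big(\int_IZ\Big)^2.
$$

The weight $w_L$ varies by a bounded factor on each block, and $w_L=w_{2L}^2$. Therefore

$$
\sum_I\Big(\sup_Iw_L\Big)\Big(\int_IZ\Big)^2\le CH_{2L}^2.
$$

These terms contribute at most $C\eta F_L+C_\eta(L^{-2r-1}H_{2L}^2+K^4L^{3/2})$. Taking $\eta$ small enough proves (14).

**Step 3: iteration across scales.** Set

$$
C_2=2^{4r+3}C_1,\qquad x_L=C_2H_LL^{-2r-1},\qquad y_L=C_1C_2K^4L^{1/2-2r}.
$$

Then (14) gives

$$
x_L\le C_2F_LL^{-2r-1}\le\tfrac12x_{2L}^2+y_L. \tag{18}
$$

Choose $L_*=CK^2\ge1/\eta$ so that $y_L\le1/4$ for $L\ge L_*$. We claim that

$$
x_L\le2^{-L_0/L}+2y_L,\qquad L_*\le L\le2L_0.
$$

For $L\in[L_0,2L_0]$, the bound $H_L\le4\tau L$ and (H4) give $x_L\le1/2$ for large $n$, which suffices. If $L_*\le L\le L_0$ and the claim holds at $2L$, then the right side of (18) is at most

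$$
2^{-L_0/L}+4y_{2L}^2+y_L\le2^{-L_0/L}+2y_L.
$$

This proves the claim, and the same bound for the middle term of (18).

Since $L_0\to\infty$, we get $\limsup_nF_L\le2C_1K^4L^{3/2}$ for every fixed $L\ge L_*$. For smaller $L$, use $F_L\le F_{L_*}$. Together with (12), this yields

$$
\limsup_n\Big\{\int_{-L}^L(|e|+Z)+|\nu|((-L,L))\Big\}\le CK^7L^{3/2},\qquad L\ge1. \tag{19}
$$

**Step 4: passage to the limit.** By (9) and (19), the functions $e$ are locally uniformly bounded and equi-Lipschitz. By (11), the local oscillations of $Z^{(k)}$ are bounded, so the same conclusion holds for $Z$.

Along a subsequence, $e$ and $Z$ converge locally uniformly and $\nu^\pm$ converge vaguely. Equation (11) passes to (3). The limits of $\nu^+$ and $\nu^-$ are supported on the disjoint closed sets $\{Z=0\}$ and $\{Z=2\tau_\infty\}$. If $\tau_\infty=\infty$, then $\nu^-$ eventually vanishes on each bounded set. Thus (4) holds, and (19) gives (5). ∎

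### A.2 Proofs for Section 5

**Proof of Proposition 1.** For two tempered solutions, Lemma 1 bounds $\int_{-L/2}^{L/2}(e_1-e_2)^2$ by a constant times $L^{2-2r}$. Letting $L\to\infty$ proves uniqueness.

For existence, let $R\to\infty$ through the integers and put $\delta=R^{-3}$. Let $B_R$ interpolate $B$ linearly on a mesh of width $1/R$. Let $\mu$ put mass $\delta$ at each point of $\delta\mathbb Z\cap[-R,R]$. Fit penalized least squares, with penalty $\min(\tau,R)$, to

$$
y(t)=\frac{\beta t^r}{r!}+\frac{B_R(t)-B_R(t-\delta)}{\delta}.
$$

Conditions (H1)–(H3) hold with $K=CK(B)$. Comparison with $g=0$ gives $\int e^2d\mu+\|\nu\|_{TV}=O(R^{2r+1})$. Since $r\ge2$, (H4) follows. Lemma 2 now gives the required solution.

By uniqueness, the whole sequence of error functions converges. Fitted values at grid points are continuous functions of $y$, which gives measurability. If $\theta_j\to\theta$, the corresponding solutions satisfy (5) with a common constant. Step 4 of Lemma 2 and uniqueness then give continuity in $\theta$. ∎

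**Proof of Theorem 1.** Changing the sign of $Y$ if necessary, assume $\varsigma=1$. Drop the index on $h$ and $s$. Assumption 2 gives

$$
n^{-1/3}\lesssim h\lesssim n^{-1/(2k+3)},\qquad h^r/s=O(1).
$$

Put $t_i=(A_i-a_n)/h$, divide responses and fitted functions by $s$, and multiply (1) by $n/\sigma^2$. The penalty on the rescaled knot measure becomes $n\lambda sh^{-k}/\sigma^2=\tau_n$. We obtain a finite system with

$$
\mu=\frac1{nph}\sum_i\delta_{t_i},\qquad
M=\frac1{\sigma\sqrt{nph}}\sum_i\varepsilon_i\delta_{t_i},\qquad
b(t)=\frac{h^r}{s}\Psi^{(r)}(a_n+ht),
$$

where $\delta_{t_i}$ denotes a point mass. For refit $v$, omit fold $v$ from both sums and multiply them by $V/(V-1)$.

Restrict the systems to $(-R,R)$, with $R=\lfloor\rho/h\rfloor$ and $\rho>0$ a small constant. Take $\delta=n^{-3/5}$. We verify the conditions of Lemma 2.

*The design.* Bernstein's inequality and a union bound over a grid give the following with probability tending to one. Uniformly over intervals near $a_0$ of length at least $n^{-19/20}$, each fold's count is $1+o(1)$ times its expectation. Since $\delta h\gtrsim n^{-14/15}$, this gives (H1) for small $\rho$. It also gives vague convergence of $\mu$ to Lebesgue measure.

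*The noise.* Condition on a design with this property. In each unit cell, the partial sums of $M$ have independent sub-Gaussian increments with bounded total variance proxy. The maximal inequality gives

$$
P\Big(\sup_{I\subset J}|M(I)|>x\ \Big|\ A_1,\dots,A_n\Big)\le Ce^{-cx^2}.
$$

Summing over cells shows that (H2) holds with $K=O_p(1)$. By the Lindeberg form of Donsker's theorem, the partial-sum processes of the folds converge jointly to $(B_v/\sqrt V)_{v\le V}$. Hence the primitives of the $V+1$ noise measures converge to $(G_0,\dots,G_V)$.

*The curve.* Continuity of $\Psi^{(r)}$ gives $b\to\beta$ locally uniformly. It also gives (H3) for small $\rho$, because $\tau_n>1$ implies $\beta_n=1$.

*The crude bounds.* Comparison with $g=0$ in (1) gives $\int e^2d\mu+\|\nu\|_{TV}=O_p(n)$. Either $\tau_n=1$, or $\tau_n\asymp\lambda_nh^{-2r}=O(n)$. Since $\delta^r\le n^{-6/5}$, the first part of (H4) holds in probability. The second follows from (2), since

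$$
\tau_n^{1/(2r)}\log(1/\delta)/R\lesssim\big(h+\lambda_n^{1/(2r)}\big)\log n\to0.
$$

Given any subsequence, pass to a further one on which the constants $K$ and the noise processes converge jointly in law. By Skorokhod representation, the samples can be coupled so that the conditions of Lemma 2 hold almost surely for large $n$. That lemma and uniqueness give the asserted convergence.

A translate of a tempered solution is a tempered solution for the translated noise. Uniqueness therefore implies stationarity. By (5) and (9), $|\mathcal E_\theta(G_v)(0)|\le CK(G_v)^7$, so all moments are finite, uniformly in $\theta$.

Finally, let $\phi$ be a smooth probability density supported in $(-1,1)$, and put $\phi_\ell(t)=\ell^{-1}\phi(t/\ell)$. By (3),

$$
\int\phi_\ell\,e=\int\phi_\ell\,dG_v+\int Z\phi_\ell^{(r)}. \tag{20}
$$

For $\ell\ge1$, the last term is at most $CK(G_v)^7\ell^{1/2-r}$ in absolute value. The left side has expectation $Ee(0)$ by stationarity. Letting $\ell\to\infty$ gives $Ee(0)=0$. ∎

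**Proof of Theorem 2.** Use (20) with standard Brownian noise and arbitrary $\ell>0$. Since $|Z-\tau|\le\tau$ and $\int\phi_\ell^{(r)}=0$, its last term is at most $\tau\|\phi^{(r)}\|_1\ell^{-r}$ in absolute value. Stationarity and Jensen's inequality give

$$
\log E\exp\{xe(0)\}\ge\log E\exp\Big(x\int\phi_\ell\,e\Big)
\ge\frac{x^2\|\phi\|_2^2}{2\ell}-\frac{|x|\tau\|\phi^{(r)}\|_1}{\ell^{k+1}}.
$$

For $x\ne0$, choosing $\ell^k=4\tau\|\phi^{(r)}\|_1/(|x|\|\phi\|_2^2)$ proves (6). The limit is therefore neither constant nor Gaussian.

If $\lambda_n=O(\lambda_n^*)$, then $\tau_n$ is bounded. Theorem 1 gives such a limit along a subsequence. The convergence of types theorem then excludes a normal limit under any other deterministic normalization. Generalized asymptotic linearity would imply a normal limit by the Lindeberg theorem, so it fails. ∎

**Proof of Theorem 3.** The main task is to keep $S_\theta$ away from zero uniformly in $\theta$.

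*Response to a shift.* For $|c|\le1$ and $L\ge2$, put

$$
B^c(t)=B(t)+c\int_0^t1_{[-L,L]}(u)\,du.
$$

Then $K(B^c)\le2K(B)$. Subtracting $c$ from $\mathcal E_\theta(B^c)$, with $Z$ and $\nu$ unchanged, gives a solution for $B$ on $(-L,L)$. Let $d=\mathcal E_\theta(B^c)-c-\mathcal E_\theta(B)$. Lemma 1 and (5) give

$$
\int_{-1}^1d^2\le CK(B)^{14}L^{-2}.
$$

By (9), both $|d|$ and its Lipschitz constant on $[-1,1]$ are at most $N'=CK(B)^7$. Hence $\int_{-1}^1d^2\ge|d(0)|^3/(3N')$, and so

$$
|\mathcal E_\theta(B^c)(0)-\mathcal E_\theta(B)(0)-c|\le CK(B)^7L^{-2/3}. \tag{21}
$$

*Anti-concentration.* Let $X$ be either $\xi_1-\xi_2$, or $\xi_0-zS_\theta$ for a fixed real $z$. We shift the Brownian motions on $[-L,L]$ as follows.

- In the first case, add drift $c(V-1)/\sqrt V$ to $B_2$. This adds drift $c$ to $G_1$ and leaves $G_2$ unchanged.
- In the second case, add drift $c/\sqrt V$ to every $B_v$. This adds drift $c$ to all of $G_0,\dots,G_V$.

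The quantity $S_\theta$ is Lipschitz in $(\xi_1,\dots,\xi_V)$ and invariant under a common shift. In both cases, (21) therefore shows that the resulting variable $X^c$ satisfies

$$
|X^c-X-c|\le N''L^{-2/3}.
$$

Here $N''$ is a finite random variable that does not depend on $\theta$, $c$ or $L$.

Fix an integer $m$. Put $c_j=j/(m\sqrt L)$ for $1\le j\le m$, and $u_L=1/(4m\sqrt L)$. Each shift has squared Cameron–Martin norm at most $2V$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$
P(|X^{c_j}|\le u_L)\ge e^{-2V}P(|X|\le u_L)^2.
$$

When $N''L^{-2/3}<u_L$, at most one of these $m$ events occurs. Thus

$$
me^{-2V}P(|X|\le u_L)^2\le1+mP\{N''\ge L^{1/6}/(4m)\}.
$$

Let $L\to\infty$ and then $m\to\infty$. We obtain

$$
\lim_{u\downarrow0}\ \sup_{\theta\in\Theta}P(|X|\le u)=0. \tag{22}
$$

Since $S_\theta\ge|\xi_1-\xi_2|/2$, the first case shows that $S_\theta>0$ almost surely and that $1/S_\theta$ is tight uniformly in $\theta$. Also $|\xi_0|\le CK(G_0)^7$. The family $\{T_\theta\}$ is therefore tight, and $c^*_{k,V,\alpha}<\infty$. The second case of (22) gives $P(T_\theta=z)=0$ for every $z$.

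*Coverage and length.* Every subsequence has a further subsequence with $\theta_n\to\theta\in\Theta$. Along it, Theorem 1 gives

$$
\frac{\widehat{SE}(a_0)}{s_n}\Rightarrow S_\theta,\qquad
\frac{|\hat\Psi(a_0)-\Psi(a_0)|}{\widehat{SE}(a_0)}\Rightarrow|T_\theta|.
$$

This proves the coverage bound in (a) and the length statement in (b). If $\lambda_n=o(\lambda_n^*)$, then $\theta_n\to(1,0)$, which proves (c).

If $c<c^*_{k,V,\alpha}$, some $\theta$ has $P(|T_\theta|\le c)<1-\alpha$. In any model with $\Psi^{(r)}(a_0)\ne0$, this $\theta$ is reached by taking $\lambda_n$ to be a suitable multiple of $\lambda_n^*$, or $\lambda_n^*(\log n)^{\pm1}$ for an endpoint. Hence no smaller constant suffices. ∎

### A.3 Proofs for Section 6

**Proof of Theorem 4.** Fix the folds, write $\mathbf A=(A_1,\dots,A_n)$, and put $\rho_n=n^{-1/(4k+6)}$. Let $\mathbf Y_a$ collect the responses with $|A_i-a|<\rho_n$.

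Given $\mathbf A$, the vectors $\mathbf Y_{a+2j\rho_n}$, $j\in\mathbb Z$, are independent. The chain rule for conditional mutual information therefore gives

$$
\sum_jI(\hat\lambda;\mathbf Y_{a+2j\rho_n}\mid\mathbf A)\le\log|\Lambda_n|.
$$

Integrating over $a\in[0,2\rho_n)$ yields

$$
\int I(\hat\lambda;\mathbf Y_a\mid\mathbf A)\,da\le2\rho_n\log|\Lambda_n|\to0. \tag{23}
$$

Suppose the conclusion fails. Along a subsequence, the set in the theorem meets a fixed compact subset of $\{a\in\mathcal A:\Psi^{(r)}(a)\ne0\}$ in measure bounded away from zero. By (23), we can choose points $a_n$ in that intersection whose mutual information tends to zero. Passing to a further subsequence, $a_n\to a_0$ with $\Psi^{(r)}(a_0)\ne0$.

By Pinsker's inequality, the law of $(\mathbf A,\hat\lambda,\mathbf Y_{a_n})$ is within $o(1)$ in total variation of the law under which $\hat\lambda$ and $\mathbf Y_{a_n}$ are conditionally independent given $\mathbf A$.

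Repeat the proof of Theorem 1 with $h$, $s$ and $\theta_n$ computed from $\hat\lambda$. The arguments for the design, the curve and the crude bounds hold simultaneously for all penalties in (2). It remains to check the noise.

With probability tending to one, every run of $m$ consecutive errors of a fold near $a_0$, ordered by $A_i$, has sum at most $C\sqrt{m\log n}$ in absolute value. This follows from a union bound over $O(n^2)$ runs. Thus $|M(I)|\le C\sqrt{\log n}$ for all intervals of length at most one and all penalties. Since $\rho_n/h\gtrsim n^{1/(4k+6)}$, this proves (H2) for $|t|\ge\rho_n/h-1$.

For smaller $|t|$, the noise measures are functions of $(\mathbf A,\hat\lambda,\mathbf Y_{a_n})$. We may therefore compute under conditional independence. Given $(\mathbf A,\hat\lambda)$, the maximal inequality and Donsker's theorem apply as before. They give the rest of (H2), and Brownian limits independent of any subsequential limit $\theta$ of $\theta_n$.

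Lemma 2 now shows that, along a further subsequence, the absolute Studentized error converges to a mixture of the laws of $|T_\theta|$. By Theorem 3, the limiting coverage at $a_n$ is at least $1-\alpha$. This contradicts the choice of $a_n$. ∎

**Proof of Corollary 1.** (a) Since $dP(w\mid a)=dP_W(w)/\pi(a,w)$, the left side of (8) equals $E(\hat Y-Y^*\mid A=a)$. For all permitted penalties, $s_n\gtrsim n^{-(k+1)/(2k+3)}$. This conditional mean therefore adds to $M$ a measure whose variation on each unit cell is $o(1)$, uniformly.

The centered errors remain conditionally independent and uniformly sub-Gaussian. Their conditional variances converge to $\sigma^2(a)$, locally uniformly. Every verification in the proofs of Theorems 1 and 4 is unchanged, and Theorems 2 and 3 follow as before.

(b) The objective separates over strata. Given the $W_i$, the fits are independent, and a stratum of size $n_w$ has penalty $\lambda_nn/n_w$.

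Pass to a subsequence on which $\lambda_n/\lambda_n^*$ converges. The stratum parameters $\theta_n$ then converge to deterministic limits with $\tau<\infty$. The ratios of the stratum scales $s_n$ converge to positive constants. Estimating the stratum probabilities contributes $O_p(n^{-1/2})=o_p(s_n)$.

By Theorem 1, the normalized plug-in error converges to a linear combination, with nonzero coefficients, of independent variables satisfying (6). Its log moment generating function grows faster than quadratically. Convergence of types completes the proof. ∎
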